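# SAMPLE SIZE, DIMENSION AND DEPENDENCE IN MULTIVARIATE DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

A sample is drawn from $Y=X+\varepsilon$ in $R^p$, the law of $\varepsilon$ is known, and the density of $X$, Hölder of order $k$, is to be estimated at a point. Let $\varepsilon$ be infinitely divisible with a Lévy measure that is nonincreasing along rays. This covers normal, stable, $t$ and gamma errors, together with their independent sums and linear images. For these errors we give one formula for the logarithm of the sample size needed to reach accuracy $r^k$. It holds in every dimension and for all $r\le c\sqrt p$, up to factors that depend on $k$ alone.

We also treat errors with a finite $p$th moment and a nonvanishing characteristic function $\phi$ such that $-\log|\phi(t)|\sim\|t\|^\beta$ for some norm. Here the constant in the minimax rate $(\log n)^{-2k/\beta}$ is governed, up to a factor $(\log 2p)^{2k}$, by the $k$th power of the first Dirichlet eigenvalue of the unit ball. The logarithmic factor is absent for unconditional norms and for infinitely divisible errors.

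*AMS 2020 subject classifications.* Primary 62G07; secondary 62C20, 60E07, 42B10.

*Key words and phrases.* Deconvolution, high dimension, minimax risk, Lévy measure, spectral gap, Dirichlet eigenvalue.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\varepsilon$, where $X$ and $\varepsilon$ are independent vectors in $R^p$. The law $\mu$ of $\varepsilon$ is known, and $X$ has an unknown density $f$ in a Hölder class $\mathcal F$ of order $k$. Put

$$R_n=\inf_{\hat T_n}\sup_{f\in\mathcal F}E_f(\hat T_n-f(0))^2,\qquad n(r)=\min\{n\ge1: R_n\le r^{2k}\}.$$

We write $\phi_\varepsilon$ for the characteristic function of the error, and $\psi=-\log|\phi_\varepsilon|$.

For $p=1$, the order of $R_n$ was found by Carroll and Hall (1988) and Fan (1991). Tang (1994) asked how $p$ enters. That report sorts errors into Classes A, B and C according as $\psi$ grows like $|t|^\beta$, $(\log|t|)^\beta$ or $\log|t|$. Under a tail condition, it shows that the rate in Class A is $(\log n)^{-2k/\beta}$ in every dimension. Dedecker and Michel (2013) and Brunel, Klusowski and Yang (2021) met the same phenomenon for Wasserstein loss and for support estimation. Anisotropic and adaptive theory was developed by Comte and Lacour (2013), Rebelles (2016), Lepski and Willer (2019) and Scricciolo (2026).

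These works keep $p$ fixed and do not match the dependence of their upper and lower constants on $p$. They therefore leave open how many observations a given accuracy requires. Belomestny, Trabs and Tsybakov (2019) let $p$ grow, but their target is a covariance matrix.

We answer the question for Class U, the infinitely divisible errors whose Lévy measure is nonincreasing along rays (Definition 1). No independence, symmetry or moment assumption is made. Let $Z$ be standard normal in $R^p$, and define

$$\Psi(r)=\inf\{E\psi(H^{-1/2}Z): H \text{ positive definite},\ \operatorname{tr}H=r^2\}.$$

Theorems 1 and 4 show that, for every $p$, every error in Class U and every $0<r\le c\sqrt p$,

$$c\Big\{p\log\frac{\sqrt p}{r}+\Psi(r)\Big\}\le\log n(r)\le C\Big\{p\log\frac{\sqrt p}{r}+\Psi(r)\Big\},\tag{1}$$

where $c$ and $C$ depend only on $k$. For $r\ge C\sqrt p$ no data are needed.

The first term in (1) is the cost of density estimation without error. The second is the cost of the error, and it is sensitive to dependence. With standard Cauchy marginals, for instance, it has order $p^{3/2}/r$ for independent coordinates and $p/r$ for the spherical law. For stable errors, (1) yields the risk itself up to dimension-free factors, over an explicit range of $n$ (Corollary 1). In Class C it determines the exponent of the rate only up to a constant factor.

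Our second result does not need infinite divisibility. Suppose that $\phi_\varepsilon$ has no zero, that $E|\varepsilon|^p<\infty$, and that $\psi(t)\sim\|t\|^\beta$ for a norm with unit ball $D$. Let $\lambda(D)$ be the first Dirichlet eigenvalue of the Laplacian on $D$. Theorems 2 and 5 give

$$c\Big(\frac{\lambda(D)}{\log^2(2p)}\Big)^k\le\liminf_{n\to\infty}(\log n)^{2k/\beta}R_n\le\limsup_{n\to\infty}(\log n)^{2k/\beta}R_n\le C\lambda(D)^k,\tag{2}$$

with constants depending only on $k$ and $\beta$. The logarithm can be dropped if $D$ is unconditional or $\varepsilon$ is infinitely divisible.

Section 2 defines the error classes and evaluates $\Psi$ in examples. Section 3 proves the upper bounds with kernel estimators, and Section 4 the lower bounds. The main new tool is Theorem 3. It places the spectrum of a smooth bump near any prescribed set of frequencies whose Gaussian measure is bounded below, with bounds free of $p$. Related extremal problems for Euclidean balls are studied by Newman and Shapiro (1964), Yudin (1976) and Gorbachev (2026). Our sets of frequencies need not be round or even convex.

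## 2 Definitions and examples

We write $|\cdot|$ for the Euclidean norm, a prime for transposition, and $\preceq$ for the order on symmetric matrices. The letters $c,C$ denote positive constants that depend only on $k$, and on $\beta$ where an order $\beta$ appears. The relation $a\asymp b$ means $cb\le a\le Cb$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on anything held fixed. We put $\hat g(t)=\int e^{it'x}g(x)dx$. The *spectrum* of a bounded function is the support of its distributional Fourier transform.

Let $k=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. For $f\in C^m$ put

$$[f]=\sup_{|u|=1}\ \sup_{x\ne y}\frac{|\partial_u^mf(x)-\partial_u^mf(y)|}{|x-y|^\alpha},$$

and let $\mathcal F$ be the set of densities with $[f]\le1$. Other Hölder constants follow by a change of scale. For $m=0$ this is the class of Tang (1994). For $m\ge1$ Tang uses only coordinate directions $u$, so our class is a rotation invariant subclass, and our lower bounds hold for both.

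Let $\|F\|_{(j)}$ be the supremum of $|\partial_{u_1}\cdots\partial_{u_l}F(x)|$ over $x$, unit vectors $u_i$ and $0\le l\le j$. Then

$$\|FG\|_{(j)}\le2^j\|F\|_{(j)}\|G\|_{(j)},\qquad [r^kF(\cdot/r)]\le2\|F\|_{(m+1)}.\tag{3}$$

We fix two auxiliary functions.

- $\chi(x)=\chi_0(|x|^2)$ is smooth with values in $[0,1]$, equal to 1 for $|x|\le1$ and to 0 for $|x|\ge2$. Its norms $\|\chi\|_{(j)}$ are bounded independently of $p$, as are those of $e^{-2|x|^2}$.
- $K_0$ is an even Schwartz density on $R$, largest at 0, with spectrum in $[-1,1]$. A normalized squared Fourier transform of a nonnegative even bump will do.

Recall also that a ball of radius $R$ has volume at most $(5R/\sqrt p)^p$.

If $\varepsilon$ is infinitely divisible, with normal covariance $Q$ and Lévy measure $\Lambda$, then

$$\psi(t)=\tfrac12t'Qt+\int(1-\cos t'y)\,\Lambda(dy).\tag{4}$$

**Definition 1** *An infinitely divisible vector $\varepsilon$ belongs to Class U if there is a Lévy measure $\Pi$ such that*

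$$\Lambda(S)=\int\int_0^11_S(uy)\,du\,\Pi(dy).$$

REMARK. These are the s-selfdecomposable laws of Jurek (1985). The class is closed under independent sums and linear maps. It contains all selfdecomposable laws (Sato 1999, Theorem 15.10), in particular the stable and gamma laws. It also contains the multivariate $t$ laws, whose mixing variance is selfdecomposable (Halgreen 1979). Thus Examples 1, 3 and 5 of Tang (1994) are covered.

The next lemma expresses $\Psi$ as a balance between the rate of the large jumps and the covariance of the rest.

**Lemma 1** *Let $\varepsilon$ be infinitely divisible.*

*(a) For $a\ge1$, $\Psi(r)\le\Psi(r/a)\le a^2\Psi(r)$.*

*(b) With $Q_S=Q+\int_Syy'\Lambda(dy)$ for bounded Borel sets $S$,*

$$\Psi(r)\le\inf_S\Big\{\Lambda(S^c)+\frac{(\operatorname{tr}Q_S^{1/2})^2}{r^2}\Big\}\le3\Psi(r).$$

*(c) If $\varepsilon$ is the sum of two independent infinitely divisible errors with functions $\Psi_1,\Psi_2$, then $\Psi_1+\Psi_2\le\Psi\le2(\Psi_1+\Psi_2)$.*

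PROOF. By (4),

$$E\psi(H^{-1/2}Z)=\tfrac12\operatorname{tr}(QH^{-1})+\int(1-e^{-y'H^{-1}y/2})\,\Lambda(dy).\tag{5}$$

Since $1-e^{-s/2}$ is increasing and concave, (a) follows. So does (c), on using $H=(H_1+H_2)/2$ for the upper bound.

Next, $1-e^{-s/2}$ lies between $\frac13\min(1,s)$ and $\min(1,s)$. Hence (5) lies between $\frac13$ and 1 times $\inf_S\{\Lambda(S^c)+\operatorname{tr}(Q_SH^{-1})\}$. The Cauchy–Schwarz inequality gives $\operatorname{tr}(Q_SH^{-1})\operatorname{tr}H\ge(\operatorname{tr}Q_S^{1/2})^2$. Equality is approached by $H\propto Q_S^{1/2}+\delta I$ as $\delta\to0$. This proves (b). □

**Definition 2** *Let $\|\cdot\|$ be a norm with unit ball $D$, and let $\beta>0$. The vector $\varepsilon$ belongs to Class $A(\beta,D)$ if $\phi_\varepsilon$ has no zero and $\psi(t)/\|t\|^\beta\to1$ as $|t|\to\infty$.*

We write $\|\cdot\|_*$ for the dual norm and

$$\lambda(D)=\min\Big\{\int|\nabla u|^2:\ u\in H^1_0(\operatorname{int}D),\ \int u^2=1\Big\}.$$

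We call $D$ *unconditional* if, in some orthonormal basis, it is invariant under changes of sign of the coordinates.

REMARK. Every pair $(\beta,D)$ occurs, with all moments finite. Let $u$ be $\exp(-\max(1,2^{\beta-1})\|t\|^\beta)$ convolved with an even smooth density of compact support, and take $\phi_\varepsilon$ proportional to $u*u$.

In the following examples, statements about $n(r)$ use (1) and assume $r\le c\sqrt p$.

EXAMPLE 1. (Elliptical stable errors) Let $\psi(t)=|At|^\beta$ with $A\succeq0$ and $0<\beta\le2$. Comparison of Gaussian moments gives $E|AH^{-1/2}Z|^\beta\asymp(\operatorname{tr}A^2H^{-1})^{\beta/2}$. Therefore

$$\Psi(r)\asymp(\operatorname{tr}A/r)^\beta.$$

EXAMPLE 2. (Independent coordinates) Let the coordinates be in Class U, with univariate functions $\Psi_i$. Since $(H^{-1})_{ii}\ge1/H_{ii}$, diagonal matrices are optimal, and

$$\Psi(r)=\inf\Big\{\sum\Psi_i(h_i):\sum h_i^2=r^2\Big\}.$$

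For $\psi(t)=\sum|\sigma_it_i|^\beta$ this has order $r^{-\beta}(\sum\sigma_i^{2\beta/(2+\beta)})^{1+\beta/2}$.

At least half of the $h_i^2$ are at most $2r^2/p$. So for identically distributed coordinates, $\Psi(r)\asymp p\Psi_1(r/\sqrt p)$. If $n_1$ is the univariate sample size function, it follows that

$$\log n(r)\asymp p\log n_1(r/\sqrt p).$$

EXAMPLE 3. (Class B) Take independent symmetric coordinates without normal part, each with $\Lambda\{|y|>s\}=(\log^+(1/s))^\beta$, where $\beta>1$. Example 2 gives $\log n(r)\asymp p\{\log(\sqrt p/r)\}^\beta$.

EXAMPLE 4. (Multivariate gamma errors) Let $\varepsilon_j=\zeta_0+\zeta_j$, where the $\zeta_j$ are independent gamma variables of unit scale, with shape $\theta_0$ for $j=0$ and $\theta$ otherwise. Lemma 1(c) and Example 2 give

$$\log n(r)\asymp(p+p\theta+\theta_0)\log(\sqrt p/r).$$

## 3 Deconvolution kernel estimation

We use the estimator of Fan (1991) and Tang (1994), with a kernel whose order is raised by the usual finite difference device. Let $\xi$ be a symmetric random vector whose characteristic function $\phi_\xi$ vanishes outside a symmetric convex body $\Omega$. Put

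$$\phi_K(t)=\sum_{j=1}^{m+1}(-1)^{j+1}\binom{m+1}{j}\phi_\xi(jt),\qquad \hat f_n(0)=\frac1{n(2\pi)^p}\sum_{l=1}^n\int e^{it'Y_l}\frac{\phi_K(t)}{\phi_\varepsilon(t)}\,dt.$$

**Lemma 2** *If $\phi_\varepsilon$ has no zero on $\Omega$, then for every $f\in\mathcal F$,*

$$E(\hat f_n(0)-f(0))^2\le(E|\xi|^k)^2+\frac{4^{m+1}}n\Big(\frac{\operatorname{vol}\Omega}{(2\pi)^p}\Big)^2\exp(2\sup_\Omega\psi).$$

PROOF. By Fourier inversion,

$$f(0)-E\hat f_n(0)=E\sum_{j=0}^{m+1}(-1)^j\binom{m+1}jf(j\xi).$$

Put $u=\xi/|\xi|$. Up to sign, the sum is $|\xi|^m$ times an average of differences $\partial_u^mf(x+\xi)-\partial_u^mf(x)$. Its modulus is therefore at most $|\xi|^k$. For the variance, bound each summand of $\hat f_n(0)$, using that $|\phi_K|\le2^{m+1}$ and that $\phi_K=0$ off $\Omega$. □

For $h=(h_1,\dots,h_p)$ let $\xi_h=(h_i\xi_i)$, where the $\xi_i$ are independent with density $K_0$. Its characteristic function vanishes outside the box $\Omega_h=\prod[-1/h_i,1/h_i]$. Jensen's inequality bounds the moment of order $2m+2$, and hence

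$$E|\xi_h|^j\le C|h|^j,\qquad 0<j\le2m+2.\tag{6}$$

**Theorem 1** *Let $\varepsilon$ be infinitely divisible. For all $r>0$,*

$$R_n\le Cr^{2k}+Cn^{-1}(\sqrt p/r)^{2p}e^{12\Psi(r)}.$$

*Consequently the upper bound in (1) holds for $r\le\sqrt p/2$.*

PROOF. By Lemma 1(b), choose $S$ with $\Lambda(S^c)+r^{-2}(\operatorname{tr}Q_S^{1/2})^2\le3\Psi(r)+1$. Rotate so that $Q_S=\operatorname{diag}(\sigma_i^2)$. Reading $0/0$ as 0, take

$$h_i^2=r^2\Big(\frac{\sigma_i}{\sum_j\sigma_j}+\frac1p\Big).$$

Then $|h|^2\le2r^2$ and $\operatorname{vol}\Omega_h\le(2\sqrt p/r)^p$. On $\Omega_h$,

$$\psi(t)\le\tfrac12\sum\sigma_i^2/h_i^2+2\Lambda(S^c)\le6\Psi(r)+2.$$

Lemma 2 and (6) give the first claim. For the second, apply the first at $r/a$ for a large constant $a$, and use Lemma 1(a). □

REMARK. The bias bound with all $h_i=1$ shows that $f(0)\le Cp^{k/2}$ on $\mathcal F$. So the estimator 0 suffices when $r\ge C\sqrt p$.

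For a general norm we start from the eigenfunction kernel of Yudin (1976) and improve its tails.

**Theorem 2** *If $\varepsilon$ belongs to Class $A(\beta,D)$, then*

$$\limsup_{n\to\infty}(\log n)^{2k/\beta}R_n\le C\lambda(D)^k.$$

PROOF. Let $u$ attain $\lambda=\lambda(D)$, extended by zero. Then $K=(2\pi)^{-p}|\hat u|^2$ is an even density with spectrum in $2D$, and $\int|x|^2K=\lambda$.

Let $W$ be the convolution of $K$ with the indicator of $\{|x|\le4\sqrt\lambda\}$, so that $0\le W\le1$. By Chebyshev's inequality, $W\ge3/4$ for $|x|\le2\sqrt\lambda$, and $|x|^2W(x)\le64\lambda$ everywhere. Therefore

$$\int KW^m\ge(3/4)^{m+1},\qquad\int|x|^{2m+2}KW^m\le C\lambda^{m+1},$$

and $KW^m$ has spectrum in $2(m+1)D$.

After normalizing and rescaling, we obtain $\xi$ with $\Omega=TD$ and $E|\xi|^k\le C(\sqrt\lambda/T)^k$. For $T^\beta=\frac14\log n$, the second term in Lemma 2 is $n^{-1/2+o(1)}$. □

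## 4 Lower bounds on the minimax risk

We use Le Cam's two-point method (Tsybakov 2009, Chapter 2) in the following form.

**Lemma 3** *Suppose $|g|\le g_0$, $\int g_0\le1/2$ and $[g],[g_0]\le1/4$. If $n\|g*\mu\|_1\le1/4$, then $R_n\ge g(0)^2/4$.*

PROOF. Let $f_1$ be a normal density so wide that $[f_1]\le1/2$. Both functions

$$f_\pm=g_0\pm g+\Big(1-\int(g_0\pm g)\Big)f_1$$

lie in $\mathcal F$. Since $|\int g|\le\|g*\mu\|_1$, the two laws of the sample are at total variation distance at most $2n\|g*\mu\|_1\le1/2$. Hence $R_n\ge(f_+(0)-f_-(0))^2/16$. Now let the width of $f_1$ tend to infinity. □

We thus need a function with a large value at 0, small derivatives, and spectrum only where $\phi_\varepsilon$ is small. Fix $C_0$, independent of $p$, with $C_0\ge1+\|e^{-2|x|^2}\|_{(m+1)}$. Call a real function $F$ *admissible* if

$$F(0)\ge1/2,\qquad\|F\|_{(m+1)}\le C_0.$$

For example, $\cos t'x$ is admissible when $|t|\le1$. The next theorem produces admissible functions made entirely of frequencies that can be as large as a constant times $p$.

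**Theorem 3** *For each $0<q\le1$ there is $\rho=\rho(k,q)\ge1$ with the following property. Let $\ell>0$, let $H$ be a positive definite $p\times p$ matrix with $H\preceq\ell^2I$, and let $\mathcal A$ be a Borel set with $P(H^{-1/2}Z\in\mathcal A)\ge q$. Then there is an admissible $F$ such that the spectrum of $F(\cdot/\ell)$ lies in the closure of*

$$\{\pm t_0+s:\ t_0\in\mathcal A,\ |Hs|\le\rho\ell\}.\tag{7}$$

For each $t_0$ we build a function that has the required spectrum but may be enormous in some places, as in the superoscillations of Berry (1994). Averaging over a normal $t_0$ removes the large values. The spectral gap comes from two classical facts about a half-plane, the Phragmén–Lindelöf theorem and the Poisson formula (Levin 1996).

PROOF. By scaling and rotation, assume $\ell=1$ and $H=\operatorname{diag}(a_j)$ with $0<a_j\le1$. Put $b=H^{1/2}Z$ and $t_0=H^{-1/2}Z$, so that $b=Ht_0$. For $\operatorname{Re}z\ge0$ define

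$$G_z(x)=\cosh\big(\sqrt{1-z^2}\;b'w\big)\exp\{-(1+z)w'w\},\qquad w=(I+zH)^{-1}x.$$

No complex conjugate is taken in $w'w$. Since $\cosh$ is even, $G_z(x)$ is holomorphic in $z$. At $z=1$ we get

$$G_1(x)=\exp\{-2|(I+H)^{-1}x|^2\}.$$

This does not depend on $Z$, and $\|G_1\|_{(m+1)}\le C_0-1$.

With $\theta^2=1-z^2$, we can write $G_z=\frac12(e^{P_+}+e^{P_-})$, where

$$P_\pm(x)=\pm\sum B_jZ_jx_j-\sum A_jx_j^2,\qquad B_j=\frac{\theta\sqrt{a_j}}{1+za_j},\qquad A_j=\frac{1+z}{(1+za_j)^2}.$$

*Step 1: bounds on the imaginary axis.* Let $z=iy$ and $\theta=\sqrt{1+y^2}$, and write $d_j=1+y^2a_j^2$. Because $a_j\le1$,

$$\operatorname{Re}A_j=\frac{1+y^2(2a_j-a_j^2)}{d_j^2}\ge\frac{1+y^2a_j}{d_j^2}\ge\frac{\theta^2a_j}{d_j^2}=(\operatorname{Re}B_j)^2.$$

Moreover $|A_j|\le\theta$, $|B_j|\le\theta$, and $|A_j|^2=\theta^2/d_j^2\le\theta^2\operatorname{Re}A_j$.

Fix $x$, and put $S^2=\sum x_j^2\operatorname{Re}A_j$ and $v=(x_j\operatorname{Re}B_j)_j$. Then $|v|\le S$, and

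$$|e^{P_\pm(x)}|=e^{\pm v'Z-S^2}\le e^{|Z|^2/4}.\tag{8}$$

For unit vectors $u,\tilde u$,

$$|\partial_uP_\pm|\le\Big|\sum B_ju_jZ_j\Big|+2\theta S,\qquad|\partial_u\partial_{\tilde u}P_\pm|\le2\theta,$$

and higher derivatives of $P_\pm$ vanish.

Weighting the law of $Z$ by $e^{\pm v'Z-|v|^2/2}$ shifts $Z$ by $\pm v$. Under the shifted law, $\sum B_ju_jZ_j$ has $L^l$ norm at most $C\theta(1+S)$ for $l\le m+2$. So for unit directions and $0\le l\le m+2$,

$$E|\partial_{u_1}\cdots\partial_{u_l}G_{iy}(x)|\le C\theta^l(1+S)^le^{-S^2/2}\le C(1+y^2)^{l/2}.\tag{9}$$

The constant is independent of $x$, $H$ and $p$.

*Step 2: an identity away from $\pm t_0$.* Let $\tau=\rho^2/4$, and define the complex measure

$$\omega(dy)=e^{i\tau y}\Big(\frac2{1+iy}\Big)^{m+2}\frac{dy}{\pi(1+y^2)}.$$

Fix $Z$. Let $\varphi$ be smooth and compactly supported, with $|Ht+b|\ge\rho$ and $|Ht-b|\ge\rho$ on its support. We claim that

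$$\int G_1\hat\varphi\,dx=e^{-\tau}\int\Big(\int G_{iy}\hat\varphi\,dx\Big)\omega(dy).\tag{10}$$

For $\operatorname{Re}z\ge0$, the argument of $1+za_j$ lies between 0 and the argument of $1+z$. Hence $\operatorname{Re}A_j>0$, and Gaussian integration gives

$$\hat G_z(t)=\prod_j\Big(\frac\pi{A_j}\Big)^{1/2}\cdot\frac12\sum_\pm\exp\Big\{\frac{\sum_j(\pm\theta b_j+i(1+za_j)t_j)^2}{4(1+z)}\Big\}.$$

As $|z|\to\infty$, the two values of $\theta$ are $\pm iz+O(1/|z|)$. So the two exponents equal $-\frac z4|Ht\pm b|^2+O(1)$, uniformly on the support of $\varphi$. The function

$$U(z)=e^{\tau z}\int\hat G_z\varphi\,dt=e^{\tau z}\int G_z\hat\varphi\,dx$$

is therefore holomorphic in the right half-plane, continuous on its closure, and $O((1+|z|)^{p/2})$.

By (8), $U$ is bounded on the imaginary axis. By the Phragmén–Lindelöf theorem it is bounded throughout the half-plane. The Poisson formula for $U(z)(2/(1+z))^{m+2}$ at $z=1$ is exactly (10).

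*Step 3: averaging.* Define

$$F(x)=G_1(x)-e^{-\tau}E\Big[\int G_{iy}(x)\,\omega(dy)\ \Big|\ t_0\in\mathcal A\Big].$$

This function is real, because $y\mapsto-y$ conjugates both the integrand and $\omega$.

By (9) and Fubini's theorem, the subtracted term has weak derivatives up to order $m+2$, in all unit directions, bounded by $Ce^{-\tau}/q$. Choose $\rho$ so that this bound is at most $1/2$. Then $F$ is admissible.

Finally, suppose the support of $\varphi$ misses the closure of (7). Then (10) holds for every $t_0\in\mathcal A$, so $\int F\hat\varphi=0$. □

We apply this first to Class U.

**Theorem 4** *Let $\varepsilon$ belong to Class U. For every $p$ and every $0<r\le c\sqrt p$,*

$$\log n(r)\ge c\{p\log(\sqrt p/r)+\Psi(r)\}.$$

We begin with a reduction. Remove from $\Pi$ its part outside a ball so large that the removed mass is at most 1. By (5), this lowers $\Psi$ by at most 1. It also removes an independent summand from $\varepsilon$, so it can only decrease $\psi$ and increase $\|g*\mu\|_1$. We may therefore work with $\Pi$ of bounded support.

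Write $a_y=y'H^{-1}y$. Among positive definite matrices of trace $r^2$, let $H$ minimize

$$\operatorname{tr}(QH^{-1})+\int\log(1+a_y)\,\Pi(dy)-\log\det H.$$

The last term ensures that the minimum is attained. Put

$$B=Q+\int\frac{yy'}{1+a_y}\,\Pi(dy),\qquad L=\operatorname{tr}(BH^{-1}).$$

The Lagrange condition resembles the scatter equations of Maronna (1976). It reads

$$B+H=\gamma H^2,\qquad\gamma r^2=L+p.\tag{11}$$

By (5) and Definition 1, $\Psi(r)\le2L$.

We shorten each jump by setting $j_y=\lceil\sqrt{1+a_y}\,\rceil$ and $\tilde y=y/j_y$. Then

$$\tilde y'H^{-1}\tilde y\le1,\qquad\tfrac14B\preceq Q+\int\tilde y\tilde y'\,\Pi(dy)\preceq B.\tag{12}$$

Define $N\ge0$ by

$$N(t)^2=t'Qt+\int\min\{1,(t'\tilde y)^2\}\,\Pi(dy).$$

The function $N$ is continuous and even, and it is subadditive by Minkowski's inequality. Since $1-s^{-1}\sin s\ge c\min(1,s^2)$, we have $\psi\ge cN^2$. If $L\ge p$, then (11) and (12) give

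$$N(s)^2\le s'Bs\le2Lr^{-2}|Hs|^2.\tag{13}$$

**Lemma 4** *There is $c_0=c_0(k)\in(0,1/12]$ with the following property. If $L\ge2p/c_0^2$, then there is an admissible $F$ such that $N\ge c_0\sqrt L/3$ on the spectrum of $F(\cdot/(c_0r))$.*

PROOF. Let $\rho=\rho(k,1/768)$, $c_0=1/(12\rho)$ and $\ell=c_0r$.

Suppose first that $H\preceq\ell^2I$, and let $t_0=H^{-1/2}Z$. From (12) and $E\min(1,Z_1^2)\ge1/2$ we get $EN(t_0)^2\ge L/8$. Also

$$EN(t_0)^4\le E(t_0'Bt_0)^2\le3L^2.$$

By the Paley–Zygmund inequality, $t_0$ falls in $\mathcal A=\{N\ge\sqrt L/4\}$ with probability at least $1/768$. By (13), $|Hs|\le\rho\ell$ implies $N(s)\le\sqrt L/8$. Theorem 3 and subadditivity now give $N\ge\sqrt L/8$ on the spectrum.

Otherwise $H$ has a unit eigenvector $e$ with eigenvalue $H_1>\ell^2$. Put $t=e/\sqrt{H_1}$. By (12), $(t'\tilde y)^2\le1$ for all $y$. Hence

$$N(t)^2\ge\tfrac14t'Bt=\tfrac14(\gamma H_1-1)\ge\tfrac14(c_0^2L-1)\ge c_0^2L/8.$$

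In this case take $F(x)=\cos(\ell t'x)$. □

PROOF OF THEOREM 4. Assume that $r\le c\sqrt p$ with $c$ small, and for the moment that $L\ge2p/c_0^2$. Rotate so that $H=\operatorname{diag}(H_i)$.

*Step 1: the perturbation.* Put $h_i^2=(9/c_0)^2(H_i+r^2/p)$, and let

$$W(x)=E\chi\big((x-\xi_h)/R\big).$$

Here $R=Cr\ge r$, with $C$ so large that $W(0)\ge1/2$. This is possible by (6).

The function $W$ is Schwartz, with spectrum in $\Omega_h$. On $\Omega_h$ we have $|Hs|\le c_0r/9$, so $N\le c_0\sqrt L/6$ by (13). With $F$ from Lemma 4, define

$$g(x)=ar^kF\big(x/(c_0r)\big)W(x),\qquad g_0=aC_0r^kW.$$

By (3), a small constant $a$ ensures $[g],[g_0]\le1/4$. Since $r^k\le p^{k/2}\le C^p$, we also have $\int g_0\le(Cr/\sqrt p)^p\le1/2$. Furthermore,

$$g(0)\ge ar^k/4,\qquad\|g\|_2^2\le C^p,\qquad N\ge c_0\sqrt L/6\ \text{ on the spectrum of }g.\tag{14}$$

*Step 2: conditioning.* Up to centering, $\varepsilon=Q^{1/2}Z+\sum U_ly_l$. Here $(y_l)$ is a Poisson process with intensity $\Pi$, and the $U_l$ are independent and uniform on $[0,1]$. Split $j_{y_l}U_l$ into its integer part and its fractional part $V_l$.

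Condition on the points $y_l$ and on the integer parts. The $V_l$ are then independent and uniform, and $\varepsilon$ is a translate of

$$\eta=Q^{1/2}Z+\sum(V_l-\tfrac12)\tilde y_l.$$

The centered sums converge in $L^2$, since $\int|y|^2\Pi(dy)<\infty$. Let $\nu$ be the conditional law of $\eta$. Then

$$\|g*\mu\|_1\le E\|g*\nu\|_1.$$

The exponential formula for Poisson processes gives

$$E|\hat\nu(t)|^2=\exp\Big\{-t'Qt-\int\Big(1-\frac{\sin^2(t'\tilde y/2)}{(t'\tilde y/2)^2}\Big)\Pi(dy)\Big\}\le e^{-cN(t)^2}.$$

By Plancherel's identity and (14), there is $c_1=c_1(k)\in(0,1]$ such that

$$E\|g*\nu\|_2^2\le C^pe^{-c_1L}.\tag{15}$$

*Step 3: from $L^2$ to $L^1$.* Let $\mathbf h=\operatorname{diag}(h_i)$ and

$$\Gamma=\mathbf h^{-1}\Big(Q+\sum\tilde y_l\tilde y_l'\Big)\mathbf h^{-1}.$$

The vector $\bar\eta=\mathbf h^{-1}\eta$ satisfies $E_\nu e^{s'\bar\eta}\le e^{s'\Gamma s/2}$. Hence

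$$E_\nu e^{-|x-\bar\eta|^2/2}\le\inf_sE_\nu e^{s'(\bar\eta-x)+|s|^2/2}\le e^{-x'(I+\Gamma)^{-1}x/2}.\tag{16}$$

For $j\in\mathbb Z^p$ let $\pi_j=P(\mathbf h^{-1}\xi_h\in j+[0,1)^p)$. These probabilities factor over the coordinates, so $\sum\pi_j^{2/3}\le C^p$. Because $h_i\ge r/\sqrt p$, the function $\chi(\mathbf hx/R)$ vanishes for $|x|\ge C\sqrt p$. It follows that

$$W(\mathbf hx)\le\sum_j\pi_j1\{|x-j|\le C\sqrt p\}\le C^p\sum_j\pi_je^{-|x-j|^2/2}.$$

Also $\det\mathbf h\le(|h|^2/p)^{p/2}\le C^p$. Combining these facts with (16) and the subadditivity of $s^{2/3}$, we obtain, for $0<\sigma\le1$,

$$\int|g*\nu|^{2/3}\le C^p\det(I+\Gamma)^{1/2}\le C^p\sigma^{-p/2}e^{\sigma\operatorname{tr}\Gamma/2}.$$

Now $\mathbf h^{-2}\preceq H^{-1}$, so $|\mathbf h^{-1}\tilde y|\le1$ by (12). Since $e^{s/2}-1\le s$ on $[0,1]$, the exponential formula and (12) yield $Ee^{\sigma\operatorname{tr}\Gamma/2}\le e^{\sigma L}$.

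We use Hölder's inequality in the form

$$\int|G|\le\Big(\int G^2\Big)^{1/4}\Big(\int|G|^{2/3}\Big)^{3/4},\tag{17}$$

integrating over both $x$ and the conditioning variables. With (15) and $\sigma=c_1/6$, it gives

$$\|g*\mu\|_1\le C^pe^{-c_1L/8}.$$

*Step 4: conclusion.* For the original error, $\Psi(r)\le2L+1$. Lemma 3 and (14) therefore show that

$$R_n\ge cr^{2k}\quad\text{whenever}\quad\log n\le c\Psi(r)-Cp.\tag{18}$$

If $L<2p/c_0^2$, the condition in (18) is void once $C$ is large enough. So (18) holds in all cases.

Next apply Lemma 3 to $g=g_0=ar^k\chi(\cdot/r)$, for which $\|g*\mu\|_1\le(Cr/\sqrt p)^p$. This gives

$$R_n\ge cr^{2k}\quad\text{whenever}\quad\log n\le p\log(\sqrt p/r)-Cp.\tag{19}$$

Use (18) and (19) at a constant multiple of $r$, large enough that they give $R_n>r^{2k}$. By Lemma 1(a),

$$\log n(r)\ge\max\{c\Psi(r),\ p\log(\sqrt p/r)\}-Cp.$$

The last term is absorbed when $r/\sqrt p$ is below a small constant. □

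REMARK. The bounds in Lemma 2 are uniform in the point of estimation. For the stochastic term, this follows from Minkowski's inequality under the Fourier integral. Hence (1) also holds for squared sup-norm loss.

**Corollary 1** *Let $\varepsilon$ be nonconstant and stable of index $\beta\in(0,2]$, with any dependence structure. Put $r_n=(\Psi(1)/\log n)^{1/\beta}$. If $r_n\le c\sqrt p$ and $\log n\ge Cp\log(\sqrt p/r_n)$, then $R_n\asymp r_n^{2k}$.*

PROOF. Here $\Psi(r)=\Psi(1)r^{-\beta}$. By (1), $n(ar_n)\le n$ for a large constant $a$, and $n(ar_n)>n$ for a small one. The claim follows because $R_n$ is nonincreasing in $n$. □

We turn to general errors in Class A.

**Theorem 5** *Let $\varepsilon$ belong to Class $A(\beta,D)$. Assume that $E|\varepsilon|^p<\infty$ or that $\varepsilon$ is infinitely divisible. Then*

$$\liminf_{n\to\infty}(\log n)^{2k/\beta}R_n\ge c\,(\lambda(D)/\kappa^2)^k$$

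*with $\kappa=\log(2p)$. One may take $\kappa=1$ if $D$ is unconditional or if $\varepsilon$ is infinitely divisible.*

The proof uses two known results.

- **Pisier's inequality** (Pisier 1989, Chapter 2). Let $V=V(Z)$ take values in a $p$-dimensional normed space. Then its linear part $E[VZ']Z$ has $L^2$ norm at most $C\log(2p)$ times that of $V$.
- **Equivalence of Gaussian moments** (Ledoux and Talagrand 1991, Corollary 3.2). For a centered normal vector $G$ and any norm, $(E\|G\|^2)^{1/2}\le C(E\|G\|^\beta)^{1/\beta}$, with $C$ depending only on $\beta$.

**Lemma 5** *There is an admissible $F$ with spectrum in $\{\|t\|\ge c\sqrt{\lambda(D)}/\kappa\}$, where $\kappa=\log(2p)$. One may take $\kappa=1$ if $D$ is unconditional or if $e^{-\|t\|^\beta}$ is a characteristic function.*

PROOF. *Step 1: a criterion.* Let $H=\operatorname{diag}(H_i)$ be positive definite with trace 1, and let $\zeta$ be either $Z$ or its vector of signs. Suppose that

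$$E\|H^{3/2}\zeta\|_*^2\le\Delta^2.\tag{20}$$

We show that some admissible $F$ has spectrum in $\{\|t\|\ge c/\Delta\}$.

Put $t_0=H^{-1/2}Z$ and $v=H^{3/2}\zeta$. The nonnegative variable $t_0'v=\sum H_iZ_i\zeta_i$ has mean at least $0.79$ and second moment at most 3. By the Paley–Zygmund and Chebyshev inequalities, the event

$$t_0'v\ge\tfrac13,\qquad|H^{1/2}\zeta|\le10,\qquad\|v\|_*\le10\Delta$$

has probability at least $(0.79-\frac13)^2/3-0.02>1/25$.

On this event, $|Hs|\le1/60$ implies $|s'v|\le1/6$, and hence $\|\pm t_0+s\|\ge1/(60\Delta)$. Let $\ell=1/(60\rho(k,1/25))$. If $H\preceq\ell^2I$, Theorem 3 gives an admissible $F$ with spectrum in $\{\|t\|\ge\ell/(60\Delta)\}$.

If instead some $H_i>\ell^2$, then (20) and Jensen's inequality give $\ell^3\|e_i\|_*\le\Delta$, where $e_i$ is the $i$th basis vector. So $\|e_i\|\ge\ell^3/\Delta$, and we take $F(x)=\cos x_i$.

*Step 2: a bound for the eigenvalue.* Let $H$ minimize $E\|H^{-1/2}Z\|^2$ subject to $\operatorname{tr}H=1$, and call the minimum $M^2$. It is attained, because the objective tends to infinity as $H$ becomes singular.

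Since $H^{-1}\succeq I$, every $v$ with $\|v\|_*\le1$ satisfies $|v|^2\le v'H^{-1}v\le M^2$. Thus $\|\cdot\|$ is $M$-Lipschitz. Let $\varphi_H$ be the density of $t_0=H^{-1/2}Z$, and put

$$u(t)=\varphi_H(t)^{1/2}\big(1-\|t\|/(2M)\big)_+.$$

This function vanishes off $2MD$, and it has $\|u\|_2\ge1/2$ and $\|\nabla u\|_2\le\frac12+\frac12$. Consequently $\lambda(D)\le16M^2$.

*Step 3: general $D$.* Let $V$ be the gradient of $\frac12\|\cdot\|^2$ at $t_0$. It exists almost surely, and $\|V\|_*=\|t_0\|$.

For any matrix $A$, the product of $E\|(I+\delta A)t_0\|^2$ and the trace of the inverse covariance of $(I+\delta A)t_0$ is smallest at $\delta=0$. Differentiating gives $E[V'At_0]=M^2\operatorname{tr}(HA)$, that is, $E[Vt_0']=M^2H$.

The linear part of $V$ is therefore $M^2H^{3/2}Z$. Pisier's inequality yields (20) with $\Delta=C\log(2p)/M$, and Steps 1 and 2 finish this case.

*Step 4: unconditional $D$.* Let $\tau\in D$, with positive coordinates, minimize $\sum\tau_i^{-2}$, and call the minimum $M_0^2$. Since $D$ contains $\prod[-\tau_i,\tau_i]$, we have $\lambda(D)\le\pi^2M_0^2/4$.

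Optimality and sign symmetry give $\sum\tau_i^{-3}|t_i|\le M_0^2$ on $D$. So (20) holds with $H_i=\tau_i^{-2}/M_0^2$, with $\zeta$ the vector of signs, and with $\Delta=1/M_0$.

*Step 5: stable $D$.* A law with $\psi(t)=\|t\|^\beta$ is stable, and hence lies in Class U. Its function $\Psi(r)=\Psi(1)r^{-\beta}$ satisfies $\Psi(1)\ge cM^\beta$, by the equivalence of Gaussian moments.

For small $r$, Lemma 4 applies and gives $\psi\ge cN^2\ge c\Psi(r)$ on the spectrum of $F(\cdot/(c_0r))$. By homogeneity, $\|t\|\ge cM$ on the spectrum of $F$. □

PROOF OF THEOREM 5. Suppose first that $\varepsilon$ is infinitely divisible. Then $e^{-\|t\|^\beta}$ is the limit of the characteristic functions $\exp\{-s^{-\beta}\psi(st)\}$ as $s\to\infty$. So it is a characteristic function, and Lemma 5 applies with $\kappa=1$. Deleting the jumps longer than 1 changes $\psi$ by a bounded amount, makes all moments finite, and cannot increase $R_n$. We may therefore assume in all cases that $E|\varepsilon|^p<\infty$.

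Take $F$ from Lemma 5, with spectrum in $\{\|t\|\ge T\}$, where $T=c\sqrt{\lambda(D)}/\kappa$. Let $W(x)=\prod_i\{K_0(x_i)/K_0(0)\}$, define $s$ by $(sT)^\beta=3\log n$, and put

$$g(x)=as^{-k}F(sx)W(x),\qquad g_0=aC_0s^{-k}W.$$

For large $n$ we have $\|W(\cdot/s)\|_{(m+1)}\le1$. By (3), the conditions on $g$ and $g_0$ in Lemma 3 then hold for a small $a=a(k)$.

The spectrum of $g$ lies in $\{\|t\|\ge sT-O(1)\}$, so $\|g*\mu\|_2\le n^{-3+o(1)}$. With $w(x)=(1+|x|)^p$, the moment assumption gives

$$\int|g*\mu|^{2/3}\le\Big(\int|g*\mu|\,w\Big)^{2/3}\Big(\int w^{-2}\Big)^{1/3}=O(1).$$

By (17), $\|g*\mu\|_1\le n^{-3/2+o(1)}$. For large $n$, Lemma 3 now yields

$$R_n\ge cs^{-2k}=cT^{2k}(3\log n)^{-2k/\beta}.\qquad\square$$

Whether $\kappa=1$ is possible for every norm is left open. For unconditional $D$, Step 4 shows that $\lambda(D)$ may be replaced in Theorems 2 and 5 by $\min_{t\in D}\sum t_i^{-2}$.

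EXAMPLE 5. Let $D$ be the unit ball of $\ell_q^p$, where $1\le q\le\infty$. The minimum above equals $p^{1+2/q}$. So for every error in Class $A(\beta,D)$ that satisfies the assumptions of Theorem 5, and for all sufficiently large $n$,

$$R_n\asymp p^{k(1+2/q)}(\log n)^{-2k/\beta}.$$

These errors all share Tang's rate in $n$, while the factor due to dimension ranges from $p^k$ to $p^{3k}$.
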